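\documentclass[11pt]{article}

\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{booktabs}
\usepackage[numbers,square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par\medskip}
\allowdisplaybreaks

\title{The price of Gaussianity: sharp limits of kernel methods\\ for impulse response estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
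\maketitle

\begin{abstract}
Kernel-based system identification estimates an impulse response by the posterior mean of a Gaussian prior whose covariance is tuned on the data. Pillonetto and Bisiacco recently showed that non-Gaussian priors can combine almost-sure BIBO stability with a nondecaying covariance, and observed numerical gains over two Gaussian priors. We prove that their prior has an advantage that kernel design cannot recover. Consider impulse responses with polynomial decay exponent $a$, and inputs whose spectral density is positive and has H\"older exponent $\nu<1/2$. The best convergence exponent that kernel methods can guarantee in the BIBO norm is exactly $s/(2+2s)$, where $s=\max(a+\nu-1/2,0)$. The lower bound holds for inputs arbitrarily close to white noise, for stable kernels of arbitrary structure, and with hyperparameters chosen by an oracle. If $a+\nu<1/2$, every stable kernel gives an inconsistent estimator, and tuning finitely many hyperparameters gives at best logarithmic convergence. In contrast, the stable non-Gaussian RBF prior attains the minimax exponent $a/(2+2a)$ for every $a$, without tuning. In the $\ell_2$ norm, a polynomial gap is present even for white inputs.
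\end{abstract}

\section{Introduction}
\label{sec:introduction}

Since the introduction of stable spline kernels, much of the progress in regularized system identification has come from the design of covariances \citep{PDN2010,COL2012,Survey2014,Chen2018}. The impulse response is given a Gaussian prior, a few hyperparameters are learned from the data, and the estimate solves a least-squares problem with a reproducing kernel Hilbert space (RKHS) penalty. When one kernel performs poorly on a class of systems, the usual remedy is another kernel.

Pillonetto and Bisiacco \citep{PB2026} proposed a different remedy. They characterized the covariances that admit a realization with absolutely summable sample paths, and constructed a stable non-Gaussian prior with the stationary radial-basis-function (RBF) covariance. In several of their simulations it outperformed the tuned/correlated (TC) kernel, even under oracle tuning. A comparison with particular kernels, however, cannot decide whether it is necessary to leave the Gaussian family.

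The available theory does not decide this either. Minimax rates for decaying impulse responses were studied in \citep{Goldenshluger1998}, and stable spline estimators can attain optimal $\ell_2$ rates for exponentially stable systems and white inputs \citep{PS2022}. In the white noise model, linear estimators are polynomially suboptimal in quadratic loss over weighted $\ell_1$ balls \citep{DJ1998}. Gaussian priors inherit this limitation \citep{AW2024}, whereas heavy-tailed priors avoid it \citep{ACE2025}. That argument does not cover tuned hyperparameters, which make the estimator nonlinear. It also gives nothing in the BIBO norm $\|\widehat g-g\|_1$, the worst-case output error over inputs bounded by one, because linear estimators attain the minimax rate in this norm. The classical divergence theorem for linear identification algorithms \citep{Partington1992} relies on adversarial noise.

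Our first contribution is the exact limit of kernel methods in the BIBO norm. We construct a nearly white input and a random stable system on which all kernel methods lose a fixed amount of the decay exponent, and we show that a simple kernel loses no more than that amount. For slowly decaying systems the loss destroys consistency. The obstruction comes from a property shared by all quadratic penalties: the matrix that maps measured outputs to fitted outputs is symmetric. We exploit it by comparing normalized traces on adjacent dyadic blocks of lags, an idea borrowed from the solutions of the approximation problem by Enflo and Davie \citep{Enflo1973,Davie1973}. A small-ball inequality then extends the bound to hyperparameters selected with knowledge of the true system.

Our second contribution is that the stable RBF prior, exactly as defined in \citep{PB2026}, has no such limit. With arbitrary fixed hyperparameters it is minimax up to a factor $\sqrt{\log T}$, where $T$ is the sample size, for all polynomial decay rates and all input spectra bounded above and below. Thus there are identification problems that this prior solves with polynomially many data, while tuned kernel methods need exponentially many.

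Section~\ref{sec:estimation} fixes the model and the competing estimators. Section~\ref{sec:experiment} constructs the input and the system. The lower bound is proved in Section~\ref{sec:main}, and Section~\ref{sec:consequences} gives its consequences and its sharpness. Section~\ref{sec:srbf} analyzes the stable RBF prior, and Section~\ref{sec:separation} compares the rates. Auxiliary proofs follow the conclusions.

\section{Impulse response estimation and the competing priors}
\label{sec:estimation}

The data are generated by
\begin{equation}
y_t=\sum_{k=1}^{\infty}g_ku_{t-k}+e_t,\qquad t=1,\ldots,T,
\label{eq:model}
\end{equation}
or $y=Ug+e$, with $g\in\ell_1$. The input is a zero-mean stationary Gaussian process, known together with its past. Its covariance is $r$, and its spectral density satisfies
\begin{equation}
0<f_-\le f\le f_+<\infty .
\label{eq:pe}
\end{equation}
The $e_t$ are i.i.d.\ $\mathcal N(0,\sigma^2)$ and independent of $u$, with $\sigma>0$ known.

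Let $\delta_k$ be the unit impulse at lag $k$, and set
\[
X=U/\sqrt T,\qquad x_k=X\delta_k,\qquad R=[r(i-j)]_{i,j\ge1}.
\]
For nonrandom $h,h'\in\ell_2$, the vector $Xh$ is defined in mean square and $\E\langle Xh,Xh'\rangle=\langle Rh,h'\rangle$. Decay and convergence rates are measured by
\[
\|g\|_{1,a}=\sum_{k\ge1}k^a|g_k|,\qquad \rho(s)=\frac{s_+}{2+2s_+},\qquad s_+=\max(s,0).
\]
The letters $c,C$ denote positive constants independent of $T$, and $T$ is always large enough. ``With high probability'' means with probability tending to one.

\subsection{Kernel methods}

A kernel $K$ is stable if $\HK\subset\ell_1$. In this case $\Gamma(K)=\sup\{\|h\|_1^2:\|h\|_{\HK}\le1\}$ is finite. Absorbing the regularization parameter into $K$, the associated estimator is
\begin{equation}
\widehat g_K=\arg\min_{h\in\HK}\ \|y-Uh\|_2^2+\|h\|_{\HK}^2 .
\label{eq:estimator}
\end{equation}
The posterior mean of every centered Gaussian prior on $\ell_1$ has this form.

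The little Grothendieck theorem \citep[Section~5]{Pisier2012} states that every bounded operator $A$ from $c_0$ into a Hilbert space satisfies $\|Ax\|^2\le\sum_kw_kx_k^2$ for some $w_k\ge0$ with $\sum_kw_k\le\frac\pi2\|A\|^2$. Applying it to the adjoint of the inclusion $\HK\subset\ell_1$ and dualizing, we obtain weights $w_k>0$ such that
\begin{equation}
\sum_kw_k\le2\Gamma(K)+2,\qquad
\|h\|_w^2:=\sum_k h_k^2/w_k\le\|h\|_{\HK}^2 .
\label{eq:weights}
\end{equation}
Since $\sum_kw_k\|x_k\|_2^2<\infty$ almost surely, $U$ is bounded on $\HK$. Hence $\widehat g_K=Ly$ with $L=U^*(UU^*+I)^{-1}$, and
\begin{equation}
H:=UL\ \text{is symmetric},\qquad 0\preceq H\preceq I,\qquad \|Lz\|_w\le\|z\|_2 .
\label{eq:hat}
\end{equation}
The lower bound will use no other property of \eqref{eq:estimator}.

\begin{definition}[Kernel method]
\label{def:method}
A \emph{kernel method} is a sequence of nonrandom finite sets $\mathcal K_T$ of stable kernels such that $M_T=|\mathcal K_T|$ and $\Gamma_T=1+\max_{K\in\mathcal K_T}\Gamma(K)$ satisfy
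\[
\Lambda:=\log^2(TM_T\Gamma_T)=T^{o(1)} .
\]
Its \emph{oracle errors} are $E_p=\min_{K\in\mathcal K_T}\|\widehat g_K-g\|_p$, for $p=1,2$.
\end{definition}

The kernels may be designed using $T$, $f$, $\sigma$ and any prior information on $g$. Every tuning rule on $\mathcal K_T$, including marginal likelihood and cross-validation, has error at least $E_p$. Continuous hyperparameters are treated in Corollary~\ref{cor:continuous}.

\subsection{The stable RBF prior}

Fix $\alpha,\beta,\lambda>0$, and let $\phi_j$ be the columns of the lower Cholesky factor of $[e^{-\alpha(i-j)^2}]_{i,j\ge1}$. Following \citep{PB2026}, set
\[
q_j=\frac1{(j+1)^2},\qquad c_j=\frac{e^{-\beta j}}{1+\|\phi_j\|_1},\qquad d_j^2=\frac{1-(1-q_j)c_j^2}{q_j},
\]
so that $1\le d_j\le j+1$. Let the random set $S$ contain each $j$ independently with probability $q_j$, and let the $Z_j$ be i.i.d.\ standard Gaussian and independent of $S$. The stable RBF prior $\Pi$ is the law of
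\begin{equation}
h=\Phi\theta:=\sqrt\lambda\sum_j\theta_j\phi_j,\qquad
\theta_j=\begin{cases}d_jZ_j,&j\in S,\\ c_jZ_j,&j\notin S.\end{cases}
\label{eq:srbf}
\end{equation}
It has covariance $\lambda e^{-\alpha(i-j)^2}$ and is carried by $\ell_1$.

\section{A nearly white input and a random stable system}
\label{sec:experiment}

\subsection{The input}

From now on $d$ denotes a power of two and $J_d=\{d,\ldots,2d-1\}$. We write $A\lessapprox B$ if, for each $\vartheta>0$, there is $C$ such that $A\le Cd^\vartheta B$ for all $d$ under consideration and all large $T$. The matrix with columns $h_j$, $j\in J_d$, is denoted by $[h_j]_d$.

When $r$ has no zeros, define for $d\ge2$ and $j\in J_d$
\begin{equation}
h_j^+=\frac1{|J_{2d}|}\sum_{i\in J_{2d}}\frac{\delta_i}{r(i-j)},\qquad
h_j^-=\frac1{|J_{d/2}|}\sum_{i\in J_{d/2}}\frac{\delta_i}{r(i-j)},\qquad
h_j^0=R^{-1}\delta_j .
\label{eq:tests}
\end{equation}
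We choose the input so that lag $j$ can be isolated by correlating with either neighboring block alone.

\begin{lemma}
\label{lem:input}
Let $\nu,\eta\in(0,1/2)$. There are signs $\varepsilon_k$ and $c_*>0$ such that
\[
r(0)=1,\qquad r(\pm k)=c_*\varepsilon_kk^{-1/2-\nu},\quad k\ge1,
\]
is a covariance whose spectral density is H\"older of every order less than $\nu$, satisfies $|f-1|\le\eta$, and gives
\begin{equation}
\max_{j\in J_d}\|Rh_j^\pm-\delta_j\|_\infty\lessapprox d^{\nu-1/2},\qquad
\|[h_j^\pm]_d\|_{\op}\lessapprox d^{\nu}.
\label{eq:input}
\end{equation}
\end{lemma}

The next lemma transfers these bounds to finite samples. Given a kernel method, we add the weights \eqref{eq:weights} over $K\in\mathcal K_T$, and increase by one those with $k\le T$. Then \eqref{eq:hat} holds for all the kernels with a common $w$, and
\[
\sum_kw_k\le T+2M_T\Gamma_T,\qquad \|\delta_j\|_w\le1\quad\text{for }j\le T .
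\]

\begin{lemma}
\label{lem:sample}
For every input satisfying \eqref{eq:pe}, with high probability
\begin{equation}
\|[x_1\ \cdots\ x_T]\|_{\op}^2\le C\log T,
\label{eq:toeplitz}
\end{equation}
and with probability at least $1-e^{-c\Lambda}$
\begin{equation}
|\langle Xv,e\rangle|\le C\big(\Lambda\|v\|_1+T^{-2}\|v\|_w\big)\quad\text{whenever }\|v\|_w<\infty .
\label{eq:noise}
\end{equation}
For the input of Lemma~\ref{lem:input}, there is an event $\mathcal E$ of high probability, depending only on $u$, on which \eqref{eq:toeplitz} holds and, for $2\le d\le2\sqrt T\Lambda^3$, $j\in J_d$ and $\star\in\{+,-,0\}$,
\begin{gather}
\|x_j\|_2+\|Xh_j^0\|_2\le C,\qquad \langle x_j,Xh_j^0\rangle\ge\tfrac34,\qquad \|[Xh_j^\star]_d\|_{\op}\lessapprox d^\nu,
\label{eq:norms}\\
|\langle Xv,Xh_j^\star\rangle-v(j)|\lessapprox d^{\nu-1/2}\big(\|v\|_1+T^{-2}\|v\|_w\big)\quad\text{whenever }\|v\|_w<\infty .
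\label{eq:read}
\end{gather}
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:input} and~\ref{app:sample}.

\subsection{The system}

For $a>0$, let
\begin{equation}
g_j=j^{-1-a}\xi_j,\qquad \xi_j\ \text{i.i.d.\ standard Cauchy, independent of }(u,e).
\label{eq:system}
\end{equation}
This is a decaying response with occasional isolated echoes. Since $\E|\xi_j|^p<\infty$ for all $p<1$, almost surely $\|g\|_{1,a'}<\infty$ for every $a'<a$. In particular, $g$ is stable. The following inequality is what will let us handle oracle tuning.

\begin{lemma}
\label{lem:smallball}
Let $v_1,\ldots,v_n$ belong to a normed space, let $\tau>0$, and let $m\ge1$ be an integer. If $\sum_j\dist(v_j,V)\ge2m\tau$ for every subspace $V$ of dimension at most $m$, then for every $z$
\[
\Prob\Big(\Big\|\sum_j\xi_jv_j-z\Big\|\le\tau\Big)\le(7/8)^m .
\]
\end{lemma}

\begin{proof}
Let $W=\sum_j\xi_jv_j$ and fix such a subspace $V$. Since $\Prob(|\xi_j|>x)\ge\frac12\min(1,1/x)$, the assumption gives $\max_j\dist(\xi_jv_j,V)>m\tau$ with probability at least $1/2$. L\'evy's inequality $\Prob(\max_j\|Y_j\|>t)\le2\Prob(\|\sum_jY_j\|>t)$ for independent symmetric vectors \citep[Proposition~2.3]{LT1991}, applied in the quotient by $V$, yields
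\[
\Prob\big(\dist(W,V)>m\tau\big)\ge1/4 .
\]

By stability of the Cauchy law, $W$ is distributed as $m^{-1}\sum_{l\le m}\pm W_l$, with independent copies $W_l$ and independent uniform signs. Call $l$ \emph{new} if the distance of $W_l$ from the span of $W_1,\ldots,W_{l-1}$ exceeds $m\tau$, and let $N$ count the new indices. Successive conditioning gives $\E\,2^{-N}\le(7/8)^m$.

Now condition on all the $W_l$ and on the signs of the indices that are not new. Two distinct choices of the remaining signs give sums at distance greater than $2\tau$, as one sees by looking at the last index where they differ. At most one of the $2^N$ choices therefore falls in the given ball.
\end{proof}

\section{The limit of kernel methods in the BIBO norm}
\label{sec:main}

We can now state the main result. Its input and its system are fixed before the kernel method is chosen, and neither depends on $T$.

\begin{theorem}
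\label{thm:main}
Let $a>0$, $\nu\in(0,1/2)$ and $s=a+\nu-1/2$. Let the input be that of Lemma~\ref{lem:input}, and let $g$ be given by \eqref{eq:system}. Then every kernel method satisfies the following.
\begin{enumerate}
\item For every $\kappa>0$, with high probability $E_1>T^{-\rho(s)-\kappa}$.
\item If $s<0$, there is $c>0$ such that, for $1\le t\le\log T$,
\begin{equation}
\Prob\left(E_1\le\frac{c}{(t+\log M_T)^3}\right)\le e^{-t}+o(1).
\label{eq:loglower}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix a tolerance $\tau\le1$ such that $\tau\sqrt T$ is at least a fixed positive power of $T$, and an integer $1\le m\le\Lambda$. Both are specified at the end. Fix $K\in\mathcal K_T$ and let $\mathcal A=\{\|\widehat g_K-g\|_1\le\tau\}$. The constants below do not depend on $K$, $\tau$ or $m$.

\medskip\noindent\emph{Step 1: many degrees of freedom give a large noise error.}
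We show that
\begin{equation}
\Prob\big(\mathcal A,\ \tr H>\tau\sqrt T\Lambda^2\big)\le e^{-c\Lambda}.
\label{eq:step1}
\end{equation}
If two independent noise vectors $e,e'$ both realize $\mathcal A$, then $\|L(e-e')\|_1\le2\tau$. Hence
\[
\Prob(\mathcal A\mid u,g)^2\le\Prob\big(\|Le\|_1\le\sqrt2\,\tau\mid u\big).
\]
Outside an event of probability $e^{-c\Lambda}$, both \eqref{eq:noise} and $\|e\|_2\le2\sigma\sqrt T$ hold. There, by \eqref{eq:hat}, the inequality $\|Le\|_1\le\sqrt2\,\tau$ implies
\[
e^\top He=\sqrt T\,\langle XLe,e\rangle\le C\tau\sqrt T\Lambda .
\]
On the other hand, $0\preceq H\preceq I$ and the chi-square bound \citep[Lemma~1]{LM2000} give
\[
\Prob\big(e^\top He\le\tfrac12\sigma^2\tr H\mid u\big)\le e^{-\tr H/16}.
\]
These bounds and Jensen's inequality prove \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: three estimates of the same average bias.}
Assume now that $\mathcal E$ holds and $\tr H\le\tau\sqrt T\Lambda^2$. Both conditions depend only on $u$. Let $D$ be the power of two in $[\tau\sqrt T\Lambda^3,2\tau\sqrt T\Lambda^3)$. The bias at lag $j$ is
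\[
b_j=\delta_j-LU\delta_j .
\]
It satisfies $Xb_j=(I-H)x_j$, and $\|b_j\|_w\le C\sqrt T$ for $2\le j<2D$. For a subspace $V\subset\ell_1$ of dimension at most $m$, put
\[
\Delta=\sum_{j<2D}j^{-1-a}\dist_{\ell_1}(b_j,V).
\]
In view of Lemma~\ref{lem:smallball}, we seek a lower bound on $\Delta$ that is uniform in $V$. We may assume $\Delta\le1$.

Fix $2\le d\le D$. For $j\in J_d$, let $p_j=\dist(b_j,V)+1/d$ and choose $v_j\in V$ with $\|b_j-v_j\|_1\le p_j$. Then
\begin{equation}
\frac1d\sum_{j\in J_d}p_j\le C\Delta d^a+\frac1d .
\label{eq:pj}
\end{equation}
Since $1/d\le p_j\le Cd^{1+a}$, we can split $J_d$ into $O(\log d)$ groups, in each of which $p_j$ varies by at most a factor of two. In each group, select among the $v_j$ a basis of their span having maximal volume, and call the selected indices \emph{pivots}. By Cramer's rule, $v_j=\sum_lc_{jl}v_l$ with $|c_{jl}|\le1$, where $l$ runs over the at most $m$ pivots in the group of $j$. The components in $V$ thus cancel in
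\[
\widetilde b_j=b_j-\sum_lc_{jl}b_l,
\qquad\text{and}\qquad
\|\widetilde b_j\|_1\le3mp_j,\quad \|\widetilde b_j\|_w\le Cm\sqrt T .
\]
For $\star\in\{+,-,0\}$, define
\[
\mu_d=\frac1d\sum_{j\in J_d}\widetilde b_j(j),\qquad
A_d^\star=\frac1d\sum_{j\in J_d}\langle(I-H)x_j,Xh_j^\star\rangle .
\]
We claim that
\begin{equation}
|\mu_d|\le Cm\big(\Delta d^a+1/d\big),\qquad
|A_d^\star-\mu_d|\lessapprox m\,d^{\nu-1/2}(1+\Delta d^a).
\label{eq:traces}
\end{equation}
The first inequality follows from \eqref{eq:pj}. For the second, write
\[
\langle(I-H)x_j,Xh_j^\star\rangle
=\langle X\widetilde b_j,Xh_j^\star\rangle+\sum_lc_{jl}\langle(I-H)x_l,Xh_j^\star\rangle .
\]
By \eqref{eq:read}, the first term on the right differs from $\widetilde b_j(j)$ by a quantity $\lessapprox mp_jd^{\nu-1/2}$, whose average is controlled by \eqref{eq:pj}. For each of the $O(m\log d)$ pivots, Cauchy--Schwarz and \eqref{eq:norms} give
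\[
\frac1d\sum_{j\in J_d}|\langle(I-H)x_l,Xh_j^\star\rangle|
\le d^{-1/2}\|x_l\|_2\,\|[Xh_j^\star]_d\|_{\op}\lessapprox d^{\nu-1/2}.
\]
This proves \eqref{eq:traces}.

\medskip\noindent\emph{Step 3: symmetry propagates the bias across scales.}
By \eqref{eq:tests} and the symmetry of $H$ and $r$,
\begin{equation}
A_d^+=\frac1{|J_d||J_{2d}|}\sum_{j\in J_d}\sum_{i\in J_{2d}}\frac{\langle(I-H)x_j,x_i\rangle}{r(i-j)}=A_{2d}^- .
\label{eq:symmetry}
\end{equation}
Thus $\mu_d$ changes little from one block to the next. At the last block, however, the bias is large. Indeed, \eqref{eq:toeplitz} gives
\[
\frac1D\sum_{j\in J_D}\|Hx_j\|_2^2\le\frac{C\tr H\,\log T}{D}\le\frac{C\log T}{\Lambda}\longrightarrow0,
\]
so that $A_D^0\ge1/2$ by \eqref{eq:norms}.

Let $\vartheta>0$ be small and set $\chi=1/2-\nu-\vartheta>0$. Telescoping \eqref{eq:traces} and \eqref{eq:symmetry} from any scale $2\le d_*\le D$ up to $D$, we obtain
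\[
\frac12\le Cm\Big(\Delta d_*^a+\sum_{d_*\le d\le D}d^{-\chi}(1+\Delta d^a)\Big),
\]
where the sum runs over powers of two. Choose $d_*\asymp m^{1/\chi}$ so that $Cm\sum_{d\ge d_*}d^{-\chi}\le1/4$. This is allowed because $m=T^{o(1)}$, while $D$ exceeds a power of $T$. Since $a-\chi=s+\vartheta$, it follows that
\[
1\le Cm\Delta\Big(m^{a/\chi}+\sum_{d\le D}d^{s+\vartheta}\Big).
\]
If $s<0$, we can take $\vartheta<-s$, that is, $\chi>a$. Uniformly in $V$, we conclude that
\begin{equation}
\Delta\ge D^{-s_+-\vartheta}\,T^{-o(1)}\quad\text{for every }s,
\qquad\quad
\Delta\ge c\,m^{-2}\quad\text{if }s<0 .
\label{eq:Delta}
\end{equation}

\medskip\noindent\emph{Step 4: the union bound.}
Suppose that $2m\tau$ does not exceed the applicable lower bound in \eqref{eq:Delta}. Conditionally on $u$, $e$ and $(\xi_j)_{j\ge2D}$, the error $g-\widehat g_K$ equals $\sum_{j<2D}\xi_jj^{-1-a}b_j$ plus a fixed vector. Under the assumptions of Step~2, Lemma~\ref{lem:smallball} bounds the conditional probability of $\mathcal A$ by $(7/8)^m$. Adding \eqref{eq:step1} and summing over $K$ gives
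\[
\Prob(E_1\le\tau)\le M_T(7/8)^m+M_Te^{-c\Lambda}+\Prob(\mathcal E^c)=M_T(7/8)^m+o(1).
\]

For part~1, we may assume $\kappa<1/2-\rho(s)$. Take $m=\lfloor\Lambda\rfloor$ and $\tau=T^{-\rho(s)-\kappa}$, and choose $\vartheta$ such that $\rho(s_++\vartheta)<\rho(s)+\kappa$. Since $D=\tau T^{1/2+o(1)}$, the product $\tau D^{s_++\vartheta}$ is bounded by a negative power of $T$, as required. Also, $M_T(7/8)^m\to0$.

For part~2, take $m=\lceil8(t+\log M_T)\rceil$ and $\tau=c'm^{-3}$ with $c'$ small. Then $M_T(7/8)^m\le e^{-t}$.
\end{proof}

The mechanism is simple to describe. With this input, a quadratic penalty that reproduces one block of lags accurately in $\ell_1$ is forced to reproduce the next block as well. The estimator must then either pay a large bias at some scale, or keep fitting lags until the noise dominates.

\section{Consequences and sharpness}
\label{sec:consequences}

\subsection{Fixed and tuned kernels}

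\begin{corollary}
\label{cor:inconsistent}
In the setting of Theorem~\ref{thm:main}, let $a+\nu<1/2$ and let $M_T$ be bounded. Then, for almost every realization of $g$, the error $E_1$ does not tend to zero in probability. In particular, the posterior mean of every centered Gaussian prior on $\ell_1$ is inconsistent.
\end{corollary}

\begin{proof}
By \eqref{eq:loglower} and Fatou's lemma, the set of systems at which $E_1\to0$ in probability has measure at most $e^{-t}$, for every $t\ge1$.
\end{proof}

\begin{corollary}
\label{cor:continuous}
For each $T$, let $K_\zeta$, $\zeta\in[0,1]^p$, be kernels with continuously differentiable entries and
\[
1+\sum_{i,j}\sup_\zeta\big(|K_\zeta(i,j)|+\|\nabla_\zeta K_\zeta(i,j)\|_2\big)\le\Gamma_T,
\qquad p\log(T\Gamma_T)=T^{o(1)} .
\]
Then Theorem~\ref{thm:main} holds for $\inf_\zeta\|\widehat g_{K_\zeta}-g\|_1$, with $p\log(T\Gamma_T)$ in place of $\log M_T$.
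\end{corollary}

\begin{proof}
Multiply the $(i,j)$ term of the series by $(1+\|U\delta_i\|_2)(1+\|U\delta_j\|_2)$, and call the new sum $Q$. Then $\E Q\le CT\Gamma_T$. The operators $K_\zeta U^\top:\mathbb R^T\to\ell_1$ and $UK_\zeta U^\top$, and their partial derivatives, have norm at most $Q$. Hence the partial derivatives of
\[
\widehat g_{K_\zeta}=K_\zeta U^\top(UK_\zeta U^\top+I)^{-1}y
\]
have $\ell_1$ norm at most $(Q+Q^2)\|y\|_2$, which is at most $(T\Gamma_T)^C$ with high probability. A fixed grid of $(T\Gamma_T)^{Cp}$ points then reproduces every estimate within $1/T$. Since $\Gamma(K)\le\sum_{i,j}|K(i,j)|$, this grid is a kernel method.
\end{proof}

\paragraph{Standard kernels}
Corollary~\ref{cor:continuous} applies to the TC kernel $\lambda_{\rm TC}\beta_{\rm TC}^{\max(i,j)}$ with $\lambda_{\rm TC}\le T^C$ and $\beta_{\rm TC}\le1-T^{-C}$. With analogous ranges, it applies to the diagonal/correlated and stable spline kernels, to the RBF kernel truncated at $T^C$ lags, and to their finite sums. For $a+\nu<1/2$, all of them have oracle error at least $c(\log T)^{-3}$ with high probability.

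\paragraph{Hyperpriors}
If the hyperparameters of such a family are given a prior, the posterior is a mixture of Gaussian laws centered at the $\widehat g_K$. A symmetric law gives mass at most $1/2$ to a ball that misses its center. Hence the posterior cannot concentrate around $g$ faster than the oracle error.

\paragraph{Linear estimators}
Linearity is not the cause of the loss. If $f$ is known, $\langle Xh_j^0,y\rangle/\sqrt T$ is an unbiased estimate of $g_j$, with variance $O(1/T)$ by \eqref{eq:variance} below. Using it for $j\le T^{1/(2+2a)}$, and zero afterwards, gives $\ell_1$ risk $O(T^{-\rho(a)})$ whenever $\|g\|_{1,a}<\infty$. This linear estimator does not have a symmetric fitting matrix.

\subsection{A matching upper bound}

The exponent in Theorem~\ref{thm:main} is attained by a diagonal kernel, for every input with the given regularity.

\begin{proposition}
\label{prop:upper}
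Let $0<\nu\le1/2$ and $s=a+\nu-1/2>0$. Suppose that $f$ satisfies \eqref{eq:pe} and is H\"older of every order less than $\nu$, and that $\|g\|_{1,a'}<\infty$ for all $a'<a$. Let $K$ be the identity on the first $n=\lceil T^{1/(2+2s)}\rceil$ lags and zero elsewhere. Then, for every $\kappa>0$, with high probability
\[
\|\widehat g_K-g\|_1\le T^{-\rho(s)+\kappa}.
\]
\end{proposition}

The proof, in Appendix~\ref{app:upper}, uses a weighted $\ell_2$ version of Baxter's inequality \citep{Baxter1963}. Taking $\nu=1/2$ shows that this is exactly the regularity at which the loss in the exponent disappears.

\subsection{Quadratic loss and white inputs}

The simulations in \citep{PB2026} use a white input and the $\ell_2$ error. In that setting, Lemma~\ref{lem:smallball} extends the classical limitation of linear estimators \citep{DJ1998} to oracle-tuned methods.

\begin{proposition}
\label{prop:l2}
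Let the input satisfy \eqref{eq:pe} and let $g$ be given by \eqref{eq:system}. For every kernel method and every $\kappa>0$, with high probability $E_2>T^{-a/(1+2a)-\kappa}$.
\end{proposition}

\begin{proof}
Take $d\asymp T^{1/(1+2a)}$, so that $d^{-a}\asymp\sqrt{d/T}\asymp T^{-a/(1+2a)}$. Condition on an input satisfying \eqref{eq:toeplitz}. Let $P$ be the restriction to $J_d$ and, for a given kernel, set $B=PLUP^\top$.

Suppose that $B$ has at least $d/2$ singular values not smaller than $1/2$. Then $PL$ has $d/2$ singular values not smaller than $c/\sqrt{T\log T}$. The Gaussian vector $PLe$ thus falls in any given ball of radius $c'\sqrt{d/(T\log T)}$ with probability at most $e^{-cd}$.

Otherwise, $I-B$ has at least $d/2$ singular values not smaller than $1/2$. Let $\dim V\le m=\lfloor\Lambda\rfloor\le d/4$. After projection onto $V^\perp$, at least $d/4$ such singular values remain. The sum of the column norms of a matrix dominates the sum of its singular values, so
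\[
\sum_{j\in J_d}j^{-1-a}\dist_{\ell_2}\big((I-B)P\delta_j,V\big)\ge cd^{-a}.
\]
By Lemma~\ref{lem:smallball}, $\|P(\widehat g_K-g)\|_2\le c'd^{-a}/m$ with probability at most $(7/8)^m$. A union bound over $\mathcal K_T$ completes the proof.
\end{proof}

\section{Optimality of the stable non-Gaussian RBF prior}
\label{sec:srbf}

We now show that the prior \eqref{eq:srbf} escapes both lower bounds, with no knowledge of $a$ or $f$.

\begin{theorem}
\label{thm:srbf}
Fix $\alpha,\beta,\lambda>0$ and an input satisfying \eqref{eq:pe}. For all $a,G>0$ there is $C$ such that, with probability tending to one uniformly over $\|g\|_{1,a}\le G$,
\begin{align*}
\int\|h-g\|_1\,d\Pi(h\mid u,y)&\le C\,T^{-\rho(a)}\sqrt{\log T},\\
\int\|h-g\|_2\,d\Pi(h\mid u,y)&\le C\,T^{-(1+2a)/(4+4a)}\sqrt{\log T}.
\end{align*}
On this event the posterior mean is stable and satisfies the same error bounds.
\end{theorem}

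The proof follows the prior-mass and sieve method, as used for sparse priors in \citep{CSV2015,GV2017}. Some care is needed because the design is Toeplitz with infinitely many columns, and because $\sum_jq_jd_j=\infty$, so that the prior has infinite expected $\ell_1$ norm.

\medskip
\begin{proof}
By Appendix~\ref{app:cholesky}, $\Phi$ and $\Phi^{-1}$ are bounded for the norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_{1,a}$. Set
\[
\theta^0=\Phi^{-1}g,\qquad n=\lceil T^{1/(2+2a)}\rceil,\qquad N=n\log T,
\]
and let
\[
S_0=\{1,\ldots,n\}\cup\{j:|\theta_j^0|>T^{-1/2}\}.
\]
Denote by $\theta^1$ the restriction of $\theta^0$ to the complement of $S_0$. Since $\|\theta^0\|_{1,a}\le C$ and $n^{-a}\le n/\sqrt T$,
\begin{equation}
|S_0|\le Cn,\qquad \max S_0\le T^C,\qquad \|\theta^1\|_1\le Cn/\sqrt T,\qquad \|\theta^1\|_2^2\le Cn/T .
\label{eq:approx}
\end{equation}
The posterior is proportional to $\mathcal L(h)\,d\Pi(h)$, where
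\[
\log\mathcal L(h)=\big(2\langle e,U(h-g)\rangle-\|U(h-g)\|_2^2\big)/(2\sigma^2).
\]

\medskip\noindent\emph{Step 1: the normalizing constant.}
By \eqref{eq:approx}, $\Pi(S=S_0)\ge\frac12\prod_{j\in S_0}q_j\ge e^{-CN}$. Given $S=S_0$, each of the independent events $|\theta_j-\theta_j^0|\le T^{-1/2}$, $j\in S_0$, has probability at least $T^{-C}$. The remaining coefficients have total squared norm at most $1/T$ with probability at least $1/2$. Hence $\mathcal B=\{\|h-g\|_2^2\le Cn/T\}$ has prior mass at least $e^{-CN}$.

For $h\in\mathcal B$ we have $\E|\log\mathcal L(h)|\le Cn=o(N)$. Jensen's inequality on $\mathcal B$ and Markov's inequality then give, with high probability,
\begin{equation}
\int\mathcal L\,d\Pi\ge e^{-C_0N}.
\label{eq:evidence}
\end{equation}

\medskip\noindent\emph{Step 2: complex configurations.}
Let $A=4(C_0+2)$, and call $S$ \emph{admissible} if $\sum_{j\in S}\log(j+1)\le AN$. Let $\mathcal F$ be the prior event that $S$ is admissible and $|Z_j|\le e^{\beta j/2}$ for all $j>n$. Since
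\[
\int\prod_{j\in S}(j+1)^{1/2}\,d\Pi\le\prod_j\big(1+(j+1)^{-3/2}\big)<\infty,
\]
Markov's inequality and the Gaussian tail bound give $\Pi(\mathcal F^c)\le Ce^{-AN/2}$.

The event $\mathcal N=\{\|e\|_2\le2\sigma\sqrt T\}$ has high probability. A change of measure shows that
\[
\E[\mathbf 1_{\mathcal N}\mathcal L(h)]
=\Prob\big(\|U(h-g)+e\|_2\le2\sigma\sqrt T\big)
\le\min\Big(1,\frac{C\sqrt T}{\|h-g\|_2}\Big),
\]
because the first coordinate of $U(h-g)+e$ is Gaussian with variance at least $f_-\|h-g\|_2^2$. Moreover,
\[
\|h-g\|_1\le C\Big(\sqrt{|S|}\,\|h-g\|_2+1+\sum_jc_j|Z_j|\Big).
\]
Multiplying these bounds and using Cauchy--Schwarz, we obtain
\[
\E\Big[\mathbf 1_{\mathcal N}\int_{\mathcal F^c}\|h-g\|_1\mathcal L\,d\Pi\Big]
\le C\sqrt T\,\Pi(\mathcal F^c)^{1/2}\le C\sqrt T\,e^{-(C_0+2)N}.
\]
By \eqref{eq:evidence}, with high probability $\mathcal F^c$ contributes at most $e^{-N}$ to both posterior integrals.

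\medskip\noindent\emph{Step 3: the remaining configurations.}
Since $\sum_S\prod_{j\in S}(j+1)^{-2}<\infty$, there are at most $Ce^{2AN}$ admissible sets. Each has $|S|\le Cn$, because $\log(|S|!)\le AN$ and $\log n\asymp\log T$.

For a unit vector $z$ supported on $S\cup S_0$, the Gaussian vector $U\Phi z$ has a covariance with trace of order $T$ and norm at most $f_+\|\Phi z\|_1^2\le Cn$. By \citep[Lemma~1]{LM2000}, its squared norm deviates from its mean by more than $\epsilon T$ with probability at most $2e^{-c_\epsilon T/n}$. Since $a>0$, we have $N=o(T/n)$. We can therefore take a union bound over the admissible sets and over $1/4$-nets, of size $9^{Cn}$, of the corresponding spheres. A further union bound controls the chi-square norms of the projections of $e$ onto the corresponding ranges. With high probability, for all admissible $S$ and all $z$ supported on $S\cup S_0$,
\begin{equation}
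\|U\Phi z\|_2^2\ge cT\|z\|_2^2,\qquad |\langle e,U\Phi z\rangle|\le C\sqrt N\,\|U\Phi z\|_2 .
\label{eq:rip}
\end{equation}

On $\mathcal F$, write $\theta-\theta^0=z+\theta'-\theta^1$, where $\theta'$ is the restriction of $\theta$ to the complement of $S\cup S_0$. Then $z$ is supported on $S\cup S_0$, and $|\theta_j'|\le e^{-\beta j/2}\mathbf 1_{\{j>n\}}$. By Markov's inequality and \eqref{eq:approx}, with high probability
\[
\sup_{\mathcal F}\|U\Phi\theta'\|_2\le\sum_{j>n}e^{-\beta j/2}\|U\Phi\delta_j\|_2\le\frac1T,
\qquad
\|U\Phi\theta^1\|_2^2+|\langle e,U\Phi\theta^1\rangle|\le N .
\]
Together with \eqref{eq:rip} and $\mathcal N$, this gives on $\mathcal F$
\begin{gather*}
\log\mathcal L(h)\le CN-cT\|z\|_2^2,\\
\|h-g\|_2\le C\big(\|z\|_2+\sqrt{n/T}\big),\qquad
\|h-g\|_1\le C\sqrt n\,\big(\|z\|_2+\sqrt{n/T}\big).
\end{gather*}
By \eqref{eq:evidence}, the part of $\mathcal F$ where $T\|z\|_2^2>A'N$ contributes at most $e^{-N}$ if the constant $A'$ is large enough. On the rest of $\mathcal F$, the $\ell_1$ and $\ell_2$ errors are at most $C\sqrt{nN/T}$ and $C\sqrt{N/T}$. These are the stated bounds.
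\end{proof}

Both rates are minimax up to the factor $\sqrt{\log T}$. Indeed, for small $c$ the ball $\|g\|_{1,a}\le G$ contains the cube $\{\pm cT^{-1/2}\}^n$, whose neighboring vertices have Kullback--Leibler divergence $2c^2r(0)/\sigma^2$. Assouad's lemma \citep[Theorem~2.12]{Tsybakov2009} then gives errors of order $n/\sqrt T$ and $\sqrt{n/T}$ for every estimator.

\section{A strict separation between the two classes of priors}
\label{sec:separation}

The system \eqref{eq:system} almost surely satisfies the hypothesis of Theorem~\ref{thm:srbf} for every exponent below $a$. All the results can therefore be compared on the same system, as in Table~\ref{tab:rates}. The gap in the first row is strict because $\rho$ is increasing on $[0,\infty)$. The gap in the last row is strict because $(1+2a)^2>4a(1+a)$.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Norm & Input & Best kernel method & Stable RBF prior\\
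\midrule
$\ell_1$ & that of Lemma~\ref{lem:input} & exactly $\rho(a+\nu-1/2)$ & at least $\rho(a)$\\
$\ell_1$ & $f$ H\"older of order $1/2$ & at least $\rho(a)$ & at least $\rho(a)$\\
$\ell_2$ & any, including white noise & at most $a/(1+2a)$ & at least $(1+2a)/(4+4a)$\\
\bottomrule
\end{tabular}
\caption{\textbf{Convergence exponents on the system \eqref{eq:system}.} An exponent $x$ corresponds to an error $T^{-x+o(1)}$. Kernel methods are tuned by an oracle, while the stable RBF prior has fixed hyperparameters. All inputs satisfy \eqref{eq:pe}.}
\label{tab:rates}
\end{table}

For example, take $a=1/4$ and $\nu=1/8$, with an input spectrum within one percent of that of white noise. The stable RBF estimator reaches BIBO accuracy $\tau$ from $\tau^{-10-o(1)}$ samples. Every kernel method with $M_T$ and $\Gamma_T$ polynomial in $T$ needs at least $\exp(c\tau^{-1/3})$ samples.

\section{Conclusions}
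\label{sec:conclusions}

Gaussian priors have a statistical cost in impulse response estimation that no choice of covariance removes. In the BIBO norm, an input spectrum of H\"older regularity $\nu<1/2$ costs, in the worst case, exactly $1/2-\nu$ units of the decay exponent, and this can be enough to lose consistency. The stable RBF prior pays no such cost. This settles, at the level of convergence exponents, the statistical question raised in \citep{PB2026}.

The results concern Gaussian inputs with known past and polynomially decaying systems. The gap in the BIBO norm needs a rough input spectrum, while the gap in $\ell_2$ does not. The lower bounds do not cover estimates that are post-processed after \eqref{eq:estimator}, or methods with polynomially many free hyperparameters. Some restriction of the latter kind is unavoidable, since an unrestricted oracle could choose the rank-one kernel $gg^\top$. Finally, Theorem~\ref{thm:srbf} concerns the exact posterior, and we have not studied the cost of computing it.

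\appendix

\section{Construction of the input}
\label{app:input}

\begin{proof}[Proof of Lemma~\ref{lem:input}]
Let $\gamma=1/2+\nu$ and draw the signs independently and uniformly. We show that almost every choice works for all small $c_*$.

The Salem--Zygmund inequality \citep[Chapter~6]{Kahane1985} states that
\[
\sup_\omega\Big|\sum_{k\le n}\varepsilon_kt_ke^{\mathrm ik\omega}\Big|\le C\Big(\log(2n)\sum_{k\le n}t_k^2\Big)^{1/2}
\]
outside an event of probability $n^{-2}$. By Borel--Cantelli, almost surely
\[
\sup_\omega\Big|\sum_{k\in J_d}\varepsilon_kk^{-\gamma}e^{\mathrm ik\omega}\Big|\lessapprox d^{-\nu},
\qquad
\sup_\omega\Big|\sum_{k<4d}\varepsilon_kk^{\gamma}e^{\mathrm ik\omega}\Big|\lessapprox d^{1+\nu}.
\]
The first bound and Bernstein's inequality show that $\sum_k\varepsilon_kk^{-\gamma}\cos k\omega$ is H\"older of every order less than $\nu$. Thus $f$ has the stated properties when $c_*$ is small. Up to a factor of order $1/d$, the nonzero block of $[h_j^\pm]_d$ is a submatrix of the Toeplitz matrix generated by the second polynomial, or of its transpose. This gives the second inequality in \eqref{eq:input}.

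For the first inequality, let $I$ be $J_{2d}$ or $J_{d/2}$, so that
\[
(Rh_j^\pm)(k)=\frac1{|I|}\sum_{i\in I}\frac{r(i-k)}{r(i-j)} .
\]
This equals one if $k=j$. If $k>8d^2$, every ratio is at most $d^{-\gamma}\le d^{\nu-1/2}$ in modulus.

It remains to consider $k\le8d^2$, $k\ne j$. At most two terms have $i=k$ or $|i-k|=|i-j|$, and they are $O(d^\gamma)$. The others are
\[
\varepsilon_{|i-k|}\,\varepsilon_{|i-j|}\,\big(|i-j|/|i-k|\big)^\gamma,
\]
and their squares sum to $O(d^{2\gamma})$ because $2\gamma>1$. Since $I$ lies on one side of $j$, each sign occurs in at most three terms. Each term thus shares a sign with at most four others, and greedy coloring splits the terms into five families of independent variables. Hoeffding's inequality bounds their total by $Cd^\gamma\sqrt{\log2d}$ outside an event of probability $d^{-5}$. A union bound over the $O(d^3)$ pairs $(j,k)$ and Borel--Cantelli complete the proof.
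\end{proof}

\section{Finite-sample bounds}
\label{app:sample}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
The matrix in \eqref{eq:toeplitz} is Toeplitz, with symbol $T^{-1/2}\sum_{|t|<T}u_te^{\mathrm it\omega}$. This Gaussian trigonometric polynomial has pointwise variance at most $2f_+$. Its supremum is comparable to its maximum on a grid of $O(T)$ points, which proves \eqref{eq:toeplitz}.

Let $h,h'\in\ell_2$, and suppose that the frequency response of $h'$ is bounded by $B$. The covariances $\Sigma,\Sigma'$ of $Uh,Uh'$ satisfy $\tr\Sigma\le Tf_+\|h\|_2^2$ and $\|\Sigma'\|_{\op}\le f_+B^2$. By the Gaussian fourth-moment formula,
\begin{equation}
\operatorname{Var}\langle Xh,Xh'\rangle\le2T^{-2}\|\Sigma'\|_{\op}\tr\Sigma\le CB^2\|h\|_2^2/T .
\label{eq:variance}
\end{equation}

A centered quadratic form $Y$ in jointly Gaussian variables, with variance at most $\varsigma^2$, satisfies $\Prob(|Y|>t\varsigma)\le Ce^{-ct}$ \citep[Theorem~6.7]{Janson1997}. For any sequence $Y_k$ of such variables, Cauchy--Schwarz gives
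\[
\Big|\sum_kv(k)Y_k\Big|\le\Lambda\varsigma\|v\|_1+\|v\|_w\Big(\sum_kw_kY_k^2\mathbf 1_{\{|Y_k|>\Lambda\varsigma\}}\Big)^{1/2}.
\]
The last series has expectation at most $C\varsigma^2(T+2M_T\Gamma_T)e^{-c\Lambda}$. By the definition of $\Lambda$, outside an event of probability $e^{-c'\Lambda}$,
\begin{equation}
\Big|\sum_kv(k)Y_k\Big|\le\varsigma\big(\Lambda\|v\|_1+T^{-2}\|v\|_w\big)\quad\text{for all }v.
\label{eq:uniform}
\end{equation}
Taking $Y_k=\langle x_k,e\rangle$ gives \eqref{eq:noise}.

Next take $Y_k=\langle x_k,Xh_j^\star\rangle-(Rh_j^\star)(k)$. By \eqref{eq:variance} and \eqref{eq:input}, we can use $\varsigma\lessapprox d^\nu/\sqrt T$. Since $\Lambda/\sqrt T\le d^{-1/2}$ in the stated range of $d$, inequalities \eqref{eq:uniform} and \eqref{eq:input} give \eqref{eq:read}, after a union bound over $O(T)$ choices of $(j,\star)$.

To prove \eqref{eq:norms}, factor $f=|F|^2$ with $F$ outer. By Privalov's theorem $1/F$ is H\"older, so its Fourier partial sums are uniformly bounded \citep{Zygmund2002}. Writing $\mathcal T_\psi$ for the Toeplitz operator with symbol $\psi$, we have $R^{-1}=\mathcal T_{1/F}\mathcal T_{1/F}^*$. The frequency response of $h_j^0$ therefore has the modulus of $1/F$ times that of a partial sum of $1/F$, and is bounded uniformly in $j$.

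By \eqref{eq:variance} and the tail bound, with high probability all inner products among the vectors $x_i$ and $Xh_j^0$, $i,j\le T$, are within $C\Lambda/\sqrt T$ of their means. This gives the first two bounds in \eqref{eq:norms}. It also gives
\[
\|[x_1\ \cdots\ x_{4d}]\|_{\op}^2+\|[Xh_j^0]_d\|_{\op}^2\le C+Cd\Lambda/\sqrt T\lessapprox1,
\]
because the middle expression is bounded for $d\le T^{1/4}$, and is at most $C\Lambda^4=T^{o(1)}$ otherwise. Together with \eqref{eq:input}, this proves the third bound.
\end{proof}

\section{Proof of the matching upper bound}
\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Fix $0<a'<a$ and $0<\nu'<\nu''<\nu$. Let $g^{(n)}$ be the projection of $g$ onto the first $n$ lags in the inner product $\langle R\cdot,\cdot\rangle$, and let $v=g-g^{(n)}$. Then $\|v\|_2\le Cn^{-a'}$, and $(Rv)(k)=0$ for $k\le n$.

Let $W$ be the diagonal matrix with entries $(n+1-k)_+^{\nu'}$. We claim that $RW-WR$ is bounded on $\ell_2$, uniformly in $n$. By Jackson's theorem, $f$ is a sum over dyadic $d$ of trigonometric polynomials of degree at most $d$ and supremum $O(d^{-\nu''})$. The Toeplitz matrix of each term is block tridiagonal, with blocks of size $d$. On two adjacent blocks, the diagonal of $W$ oscillates by at most $(2d)^{\nu'}$. The corresponding commutator thus has norm $O(d^{\nu'-\nu''})$, and the claim follows by summation.

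Since $WRv=0$, we have $RWv=(RW-WR)v$, and hence $\|Wv\|_2\le C\|v\|_2$. Using Cauchy--Schwarz on the first $n$ lags, and $v(k)=g_k$ on the others, we get
\[
\|v\|_1\le Cn^{1/2-\nu'-a'} .
\]

With $X_n=[x_1\ \cdots\ x_n]$, the remaining error is
\[
\widehat g_K-g^{(n)}=\big(X_n^\top X_n+I/T\big)^{-1}\big(X_n^\top Xv+X_n^\top e/\sqrt T-g^{(n)}/T\big).
\]
By \eqref{eq:variance}, the mean squared Frobenius distance between $X_n^\top X_n$ and its expectation is $O(n^2/T)=o(1)$. The inverse is thus bounded with high probability. Each coordinate of $X_n^\top Xv+X_n^\top e/\sqrt T$ is centered and has variance $O(1/T)$. Hence $\|\widehat g_K-g^{(n)}\|_1=O_{\Prob}(n/\sqrt T)$. Since $n/\sqrt T\asymp n^{-s}\asymp T^{-\rho(s)}$, taking $a'$ and $\nu'$ close to $a$ and $\nu$ completes the proof.
\end{proof}

\section{The Cholesky factor of the RBF kernel}
\label{app:cholesky}

We use a standard conjugation argument, and may take $\lambda=1$. By Poisson summation, the spectral density of the RBF kernel $K$ is strictly positive. Its leading blocks thus satisfy $K_n\succeq cI$ for all $n$. Let $Q=\operatorname{diag}(e^{tk})_{k\le n}$. For small $|t|$,
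\[
\|QK_nQ^{-1}-K_n\|_{\op}\le\sum_{k\in\mathbb Z}e^{-\alpha k^2}|e^{tk}-1|\le c/2 .
\]
Therefore $\|QK_n^{-1}Q^{-1}\|_{\op}\le2/c$, and the entries of $K_n^{-1}$ decay exponentially away from the diagonal, uniformly in $n$.

The $n$th row of $\Phi^{-1}$ is the last row of $K_n^{-1}$ divided by $K_n^{-1}(n,n)^{1/2}\ge1$. Thus $\Phi^{-1}$ has exponential off-diagonal decay, and so does $\Phi=K\Phi^{-\top}$. Both matrices are then bounded on $\ell_1$ and on $\ell_2$. They are also bounded for $\|\cdot\|_{1,a}$, since $i^a\le j^a(1+|i-j|)^a$.

\end{document}
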